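# SELF-SELECTIVE VOTING RULES WITH COUNTER-PROPOSALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voting rule is self-selective if it wins the elections, held under itself, in which rival rules challenge it. This paper lets the incumbent rule answer a challenge by adding counter-proposals to the ballot. We study neutral rules on the unrestricted strict preference domain, with an odd number $n\geq5$ of voters. Theorem 1 characterizes the Condorcet consistent rules that survive any single rival with one counter-proposal. Such rules exist, and each has a *chair*: a fixed voter whose ranking resolves every three-alternative majority cycle in which no majority has $n-1$ members. Theorem 2 shows that one of these rules survives any $r$ rivals with $r$ counter-proposals, and that none of them can always manage with fewer. Theorem 3 shows that, with two counter-proposals against a single rival, a Condorcet consistent rule can be anonymous at all profiles free of exact symmetries. This is impossible with one.

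*JEL codes:* D71, D72.

## 1. Introduction

A Swiss popular initiative need not reach the voters alone. Parliament may draft a counter-proposal, and Article 139b of the Federal Constitution puts both texts to the vote at the same time. Reformers decide what to propose, but the existing institutions have a say in what else is on the ballot.

The theory of self-selective voting rules gives the incumbent no such move. Koray (2000) asks a neutral rule to choose itself from every finite ballot of neutral rules containing it. He proves that, on the unrestricted strict domain, the only unanimous rules that do so are dictatorships. Hermida-Rivera and Kerman (2025) obtain the same conclusion from ballots with a single rival. They also show that, on profiles with a Condorcet winner, the only unanimous, neutral and anonymous rule that survives every rival is the one selecting that winner.

Their results say that challengers gain nothing from being able to lengthen the ballot. We ask what the incumbent gains. In particular, can the Condorcet rule be extended to all profiles so that it survives every challenge with the help of a counter-proposal? With unlimited counter-proposals the question is uninteresting, because the incumbent can put every alternative back on the ballot. We therefore bound their number independently of the number of alternatives.

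We answer the question for neutral, Condorcet consistent rules and an odd number $n\geq5$ of voters. One counter-proposal is enough, and Theorem 1 describes all the rules for which it is. Each singles out a voter, the chair. Consider three alternatives that form a majority cycle in which no majority has $n-1$ members. Either the rule always selects the alternative that beats the chair's worst, or it always selects the one that beats her best (Corollary 1). Koray's dictator thus reappears, with her special power confined to profiles without a Condorcet winner.

One such rule is sophisticated voting under the amendment procedure, with the chair's ranking as the agenda. By Theorem 2, it survives $r$ rivals with $r$ counter-proposals, and no rule in Theorem 1 has a better guarantee. If $n\geq7$, every monotonic rule in Theorem 1 agrees with such an amendment rule on three alternatives (Corollary 2). Finally, a second counter-proposal makes the chair unnecessary. Theorem 3 gives a rule that survives any single rival with two counter-proposals and is anonymous at every profile free of exact symmetries.

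Earlier ways around Koray's theorem restrict preferences (Ünel, 1999; Hermida-Rivera and Kerman, 2025), restrict the rivals (Koray and Slinko, 2008), or randomize (Hermida-Rivera, 2025). Diss and Merlin (2010) study ballots of three rules, but these are fixed in advance. Here preferences and neutral rivals are unrestricted, and rules are deterministic. To our knowledge, self-selectivity with counter-proposals has not been studied.

Several ingredients come from the theory of tournaments. Our winners lie in the uncovered set of Fishburn (1977) and Miller (1980). Answering a defeat by a chain of victories is also the idea behind Split Cycle (Holliday and Pacuit, 2023). The algorithm defining the amendment rule is due to Shepsle and Weingast (1984), and its efficiency and monotonicity for a fixed agenda are classical (see Banks, 1985; Moulin, 1986). The positive half of Theorem 2 follows quickly from that algorithm.

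The closest axiomatic work is that of Apesteguia, Ballester and Masatlioglu (2014) and Horan (2021), who characterize the outcomes of agenda voting. There the agenda is attached to the alternatives. Here nothing is assumed about how cycles are resolved, and a distinguished voter is derived from stability. One step of the derivation is a version of the Arrow–Wilson theorem (Wilson, 1972), in the Boolean form used by Kalai (2002), that uses only profiles with a majority cycle.

Section 2 sets out the model, Section 3 states the axioms, and Section 4 proves the results. No proof relies on a cited result.

## 2. Environment

The voter set is $N=\{1,\dots,n\}$. **Throughout, $n=2s+1$ is odd and at least $5$.** A *majority* is a set of at least $s+1$ voters.

For a finite non-empty set $A$, let $\mathcal P(A)$ be the set of profiles $P=(P_i)_{i\in N}$ of linear orders on $A$. Write $P|_B$ for the restriction of $P$ to $B\subseteq A$. Let $A_\tau=\{a_1,\dots,a_\tau\}$. A *voting rule* $\sigma$ assigns an alternative $\sigma(P)\in A_\tau$ to every $P\in\mathcal P(A_\tau)$, for every $\tau\geq1$.

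Let $N_P(x,y)=\{i\in N\mid xP_iy\}$. If this set is a majority, we say that $x$ *beats* $y$ and call $x\to y$ an *edge*. Of any two distinct alternatives, exactly one beats the other. A *Condorcet winner* beats all other alternatives. A *cycle* is a sequence $x_1\to\dots\to x_m\to x_1$ of $m\geq3$ distinct alternatives.

A triple $(X,Y,Z)$ of majorities is *cyclic* if
$$X\cap Y\cap Z=\emptyset\qquad\text{and}\qquad X\cup Y\cup Z=N.$$
The six membership patterns that this allows a voter correspond to the six rankings of three alternatives. Hence
$$P\mapsto\bigl(N_P(x,y),N_P(y,z),N_P(z,x)\bigr)\tag{1}$$
is a bijection from the profiles on $\{x,y,z\}$ with $x\to y\to z\to x$ onto the cyclic triples. No entry of a cyclic triple equals $N$, because the other two entries intersect.

An alternative $x$ is *uncovered* if every edge $y\to x$ lies on a cycle of length three. No alternative is then unanimously preferred to $x$. If there is a Condorcet winner, it is the only uncovered alternative.

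## 3. Axioms

We begin with four standard axioms. Write $\mu P$ for the profile obtained by relabelling the alternatives with a permutation $\mu$, and $\pi P$ for the one obtained by permuting the voters with $\pi$.

**Axiom 1 (Neutrality).** A rule $\sigma$ is *neutral* if $\sigma(\mu P)=\mu(\sigma(P))$ for all $P$ and $\mu$.

Let $\Sigma$ be the set of neutral rules. By relabelling, a neutral rule applies to profiles on any finite non-empty set, including a set of rules.

**Axiom 2 (Condorcet consistency).** A rule is *Condorcet consistent* if it selects the Condorcet winner whenever there is one.

**Axiom 3 (Pareto).** A rule is *Paretian* if no alternative is ever unanimously preferred to the one it selects.

A rule that always selects an uncovered alternative satisfies Axioms 2 and 3.

**Axiom 4 (Monotonicity).** A rule is *monotonic* if the selected alternative remains selected when one voter moves it up and nothing else changes.

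On the unrestricted domain, exact symmetries prevent a single-valued rule from being both neutral and anonymous (Moulin, 1983). We therefore require anonymity only where such symmetries are absent. A profile $P$ is *asymmetric* if $\mu P=\pi P$ implies that $\mu$ is the identity. It is *generic* if $P|_B$ is asymmetric for every non-empty set $B$ of alternatives. For instance, $P$ is generic if the majorities behind its edges all have different sizes.

**Axiom 5 (Generic anonymity).** A rule $\sigma$ is *generically anonymous* if $\sigma(\pi P)=\sigma(P)$ for all generic $P$ and all $\pi$.

As in Koray (2000) and Hermida-Rivera and Kerman (2025), voters judge rules by their outcomes. A *ballot* is a finite non-empty set $T\subset\Sigma$. A profile $\boldsymbol P\in\mathcal P(T)$ is *compatible* with $P$ if, for all $i\in N$ and $\rho,\rho'\in T$,
$$\rho(P)\,P_i\,\rho'(P)\ \Longrightarrow\ \rho\,\boldsymbol P_i\,\rho'.$$
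Let $\mathcal P(T,P)$ be the set of compatible profiles.

**Axiom 6 ($(r,k)$-self-selectivity).** A neutral rule $\sigma$ is *$(r,k)$-self-selective* if it can meet any $r$ rivals with at most $k$ counter-proposals and then choose itself. That is, for every profile $P$ and every $S\subset\Sigma\setminus\{\sigma\}$ with $|S|\leq r$, there are $S'\subset\Sigma$ with $|S'|\leq k$ and
$$\boldsymbol P\in\mathcal P(\{\sigma\}\cup S\cup S',P)\quad\text{such that}\quad\sigma(\boldsymbol P)=\sigma.$$

Binary self-selectivity is the case $(1,0)$. Universal self-selectivity is $(r,0)$-self-selectivity for all $r$.

We use two simple facts repeatedly. First, every alternative is the outcome at $P$ of some neutral rule: for a suitable $j$, take the rule selecting voter 1's $j$-th choice (or her last, if there are fewer than $j$ alternatives). Second, if the rules on a ballot have distinct outcomes, the only compatible profile is a relabelling of the restriction of $P$ to those outcomes.

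**Definition 1 (Amendment rule).** Fix a voter $i$. Scan the alternatives from her worst to her best, and *keep* an alternative if it beats all those kept before it. The *amendment rule* $\alpha_i$ selects the last alternative kept.

This is the Shepsle–Weingast algorithm for sophisticated voting when the alternatives reach the floor in voter $i$'s order, from best to worst.

**Example.** Let five voters have the following profile $P$.

| $P_1$ | $P_2$ | $P_3$ | $P_4$ | $P_5$ |
|:-:|:-:|:-:|:-:|:-:|
| $x$ | $x$ | $y$ | $y$ | $w$ |
| $y$ | $y$ | $z$ | $z$ | $x$ |
| $z$ | $z$ | $w$ | $w$ | $y$ |
| $w$ | $w$ | $x$ | $x$ | $z$ |

The rule $\alpha_1$ keeps $w$, $z$ and $y$. It discards $x$, which loses to $w$, so $\alpha_1(P)=y$. Let $\delta_j$ be voter $j$'s dictatorship. Since $\delta_1(P)=x$ beats $y$, the rule $\alpha_1$ loses a binary referendum against $\delta_1$. Now add the counter-proposal $\delta_5$, whose outcome is $w$. The compatible profile is:

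| $\boldsymbol P_1$ | $\boldsymbol P_2$ | $\boldsymbol P_3$ | $\boldsymbol P_4$ | $\boldsymbol P_5$ |
|:-:|:-:|:-:|:-:|:-:|
| $\delta_1$ | $\delta_1$ | $\alpha_1$ | $\alpha_1$ | $\delta_5$ |
| $\alpha_1$ | $\alpha_1$ | $\delta_5$ | $\delta_5$ | $\delta_1$ |
| $\delta_5$ | $\delta_5$ | $\delta_1$ | $\delta_1$ | $\alpha_1$ |

The scan keeps $\delta_5$ and $\alpha_1$ and discards $\delta_1$. The incumbent survives.

## 4. Results

We first express $(1,1)$-self-selectivity in terms of alternatives.

**Lemma 1.** *A neutral and Condorcet consistent rule $\sigma$ is $(1,1)$-self-selective if and only if the following holds at every profile $P$: whenever $x=\sigma(P)$ and $y\to x$, there is $z$ such that $x\to z\to y$ and $\sigma(P|_{\{x,y,z\}})=x$.*

*Proof.* Let $\sigma$ be $(1,1)$-self-selective, and take a rival $\rho$ with outcome $y$. Consider the ballot and the compatible profile at which $\sigma$ chooses itself. There $\rho\to\sigma$. As $\rho$ cannot be a Condorcet winner, the ballot contains a third rule $\zeta$ with $\zeta\to\rho$. As $\zeta$ cannot be one either, $\sigma\to\zeta$.

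Let $z=\zeta(P)$. If $z=x$ we would have $\rho\to\zeta$, and if $z=y$ we would have $\zeta\to\sigma$. So the three outcomes are distinct, and neutrality gives the condition.

Conversely, assume the condition and let a rival have outcome $y$. If $y=x$, let every voter rank $\sigma$ above the rival. If $x\to y$, take the unique compatible profile. In both cases $\sigma$ is the Condorcet winner of the binary ballot. If $y\to x$, add a counter-proposal with outcome $z$. ∎

A *colouring* is a map $g$ from the set of majorities to $\{0,1\}$. At a profile $P$, it gives the edge $x\to y$ the colour $g(N_P(x,y))$. We say that $z$ *answers* the edge $y\to x$ if $x\to z$ is an edge of colour $0$ and $z\to y$ is an edge of colour $1$. Let
$$D_g(P)=\{x\mid\text{every edge }y\to x\text{ is answered by some alternative}\}.$$
Every member of $D_g(P)$ is uncovered.

**Definition 2 (Chair).** A colouring $g$ is *chaired* by voter $i$ if there is $\varepsilon\in\{0,1\}$ such that, for every majority $C$,
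$$g(C)=\begin{cases}\varepsilon&\text{if }i\notin C,\\ 1-\varepsilon&\text{if }i\in C\text{ and }|C|\leq n-2.\end{cases}$$

The main example is the colouring $g_i$ with $g_i(C)=0$ exactly when $i\in C$. Under $g_i$, an alternative $z$ with $x\to z\to y$ answers $y\to x$ exactly when the chair ranks $z$ below both $x$ and $y$. Under $1-g_i$, she must rank it above both. Definition 2 leaves free the colours of $N$, which is irrelevant, and of the sets $N\setminus\{j\}$ with $j\neq i$.

**Theorem 1.** *Let $n\geq5$ be odd. A neutral rule $\sigma$ is Condorcet consistent and $(1,1)$-self-selective if and only if there is a chaired colouring $g$ such that*
$$\sigma(P)\in D_g(P)\quad\text{for every profile }P.$$
*Moreover, every chaired colouring admits such a rule.*

*Proof.* We establish three statements.

**Statement 1.** *A colouring is chaired if and only if no cyclic triple is monochromatic.*

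Suppose that no cyclic triple is monochromatic. Number the voters modulo $n$ and let $I_t=\{t,t+1,\dots,t+s\}$. The majorities $I_t$ and $I_{t+s}$ cover $N$ and share exactly one voter. The sequence $I_0,I_s,I_{2s},\dots,I_{ns}=I_0$ closes after an odd number of steps, so two consecutive terms have the same colour. Call this colour $1-\varepsilon$, and let $i$ be the voter they share. Any majority without $i$ forms a cyclic triple with these two sets, and so has colour $\varepsilon$.

Now let $C$ be a majority with $i\in C$ and $|C|\leq n-2$. Choose distinct $j,j'\notin C$. Split $N\setminus\{i,j,j'\}$ into two sets of size $s-1$, and add $j$ and $j'$ to each. This gives two majorities without $i$ that form a cyclic triple with $C$. Hence $g(C)=1-\varepsilon$, and $g$ is chaired by $i$.

Conversely, let $g$ be chaired by $i$, and take a cyclic triple. Some entry omits $i$ and has colour $\varepsilon$. Some entry contains $i$. If it has at most $n-2$ members, it has colour $1-\varepsilon$. Otherwise it is $N\setminus\{j\}$ for some $j\neq i$. The other two entries then meet only in $j$, so they have $s+1$ members each and cover $N$. One of them contains $i$, and it has colour $1-\varepsilon$ because $s+1\leq n-2$.

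**Statement 2.** *If $g$ is chaired, then $D_g$ has a neutral selection, and every neutral selection is Condorcet consistent and $(1,1)$-self-selective.*

**Claim 2.1.** *Every cycle has an edge that is answered by an alternative on the cycle.*

Assume first that $\varepsilon=0$, and take a shortest cycle for which the claim fails. Let $u$ be the chair's favourite alternative on it. Every edge into $u$ from an alternative on the cycle has colour $0$.

Follow the cycle from $u$, and let $v$ be the last alternative that $u$ beats. The cycle ends with
$$v\to w_1\to\dots\to w_k\to u,$$
where $k\geq1$ and every $w_l$ beats $u$. If $u\to v$ had colour $1$, then $u$ would answer $v\to w_1$. So $u\to v$ has colour $0$. Whenever $v\to w_l$, the cycle $u\to v\to w_l\to u$ is not monochromatic, by Statement 1. Therefore
$$\text{every edge of the form }v\to w_l\text{ has colour }1.\tag{2}$$

If $v\to w_k$, then $v$ would answer $w_k\to u$. So $w_k\to v$, and $v\to w_1\to\dots\to w_k\to v$ is a shorter cycle. One of its edges is answered by one of its alternatives. By (2), that edge is not $w_k\to v$. It is therefore an edge of the original cycle, a contradiction.

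If $\varepsilon=1$, reverse every voter's ranking and replace $g$ by $1-g$. This reverses every edge and switches its colour. An alternative answers a reversed edge exactly when it answered the original edge, so the previous case applies. This proves the claim.

By Claim 2.1, the unanswered edges at any profile $P$ contain no cycle. Some alternative thus has no unanswered incoming edge, and $D_g(P)\neq\emptyset$. Choosing voter 1's favourite in $D_g(P)$ gives a neutral selection.

Let $\sigma$ be any neutral selection. It selects uncovered alternatives, so it is Condorcet consistent. Let $x=\sigma(P)$, and let $z$ answer an edge $y\to x$. In $P|_{\{x,y,z\}}$, the edge $x\to z$ is unanswered because $z\to y$ has colour $1$. The edge $z\to y$ is unanswered because $x\to z$ has colour $0$. Hence $D_g(P|_{\{x,y,z\}})=\{x\}$, and Lemma 1 applies.

**Statement 3.** *Every neutral, Condorcet consistent and $(1,1)$-self-selective rule $\sigma$ selects from $D_g$ for some chaired $g$.*

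Call a cyclic triple *marked* if $\sigma$ selects $x$ at the profile that corresponds to it under (1). By neutrality, exactly one of the rotations $(X,Y,Z)$, $(Y,Z,X)$ and $(Z,X,Y)$ of a cyclic triple is marked.

**Claim 3.1.** *If $(X,E,Y)$ and $(E,Y',X')$ are marked, then $(X\setminus X')\cup(Y'\setminus Y)$ is a majority.*

Realize the first triple on a cycle $c\to d\to a\to c$, and the second on a cycle $d\to a\to b\to d$. The rule selects $c$ from the first and $d$ from the second. In both profiles, the voters who prefer $d$ to $a$ are those in $E$.

We merge the two profiles into a profile $P$ on $\{a,b,c,d\}$. For each voter, $a$ and $d$ determine three positions: above both, between them, and below both. The given profiles assign one position to $b$ and one to $c$. If the positions differ, they determine the voter's ranking. If they coincide, put $b$ above $c$.

A voter then prefers $c$ to $b$ exactly when $d$ or $a$ lies below $c$ and above $b$. Thus
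$$N_P(c,b)=(X\setminus X')\cup(Y'\setminus Y).$$

Suppose that this is not a majority. Then $b\to c$. Every alternative is beaten, and the only cycles of length three are the two we started with. By Lemma 1, for every $y$ that beats $\sigma(P)$, the alternative $\sigma(P)$ is selected from one of these cycles that contains $y$. No alternative meets this condition:

- $a$ and $b$ are selected from neither cycle;
- $c$ is selected only from $\{a,c,d\}$, but is beaten by $b$;
- $d$ is selected only from $\{a,b,d\}$, but is beaten by $c$.

This contradiction proves the claim.

**Claim 3.2.** *If $(X,Y,Z)$ is marked and $(X,Y,Z')$ is cyclic, then $(X,Y,Z')$ is marked.*

Otherwise $(Y,Z',X)$ or $(Z',X,Y)$ is marked. In the first case, apply Claim 3.1 to $(X,Y,Z)$ and $(Y,Z',X)$. In the second, apply it to $(Z',X,Y)$ and $(X,Y,Z)$. Either way, $Z'\setminus Z$ is a majority. This is impossible, since it is disjoint from the majority $Z$.

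**Claim 3.3.** *No majority is both the second entry of a marked triple and the first entry of a marked triple.*

Suppose that $(X,E,Y)$ and $(E,Y',X')$ are marked. Enlarge their third entries to
$$Y=N\setminus(X\cap E),\qquad X'=N\setminus(E\cap Y').$$
The triples remain cyclic, so they remain marked by Claim 3.2. Now
$$X\setminus X'=Y'\setminus Y=X\cap E\cap Y'.$$
This set is disjoint from the majority $Y$, contrary to Claim 3.1. The claim follows.

Set $g(C)=1$ if $C$ is the second entry of some marked triple, and $g(C)=0$ otherwise. By Claim 3.3, every marked triple $(X,Y,Z)$ has $g(X)=0$ and $g(Y)=1$. Every cyclic triple has a marked rotation, so none is monochromatic. By Statement 1, $g$ is chaired.

Finally, let $x=\sigma(P)$ and $y\to x$. Lemma 1 provides $z$ such that $(N_P(x,z),N_P(z,y),N_P(y,x))$ is marked. This $z$ answers $y\to x$. Hence $x\in D_g(P)$. ∎

Call a profile a *regular cycle* if it has three alternatives, they form a cycle, and none of the three majorities has $n-1$ members. By the proof of Statement 1, the only three-alternative cycles excluded are those with majorities of sizes $n-1$, $s+1$ and $s+1$.

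**Corollary 1.** *Let $n\geq5$ be odd, and let $\sigma$ be neutral, Condorcet consistent and $(1,1)$-self-selective. There is a voter $i$ for whom one of the following holds:*

1. *at every regular cycle, $\sigma$ selects the alternative that beats $i$'s worst;*
2. *at every regular cycle, $\sigma$ selects the alternative that beats $i$'s best.*

*In particular, $\sigma$ is not generically anonymous.*

*Proof.* Take $g$, $i$ and $\varepsilon$ from Theorem 1. Suppose that $\sigma$ selects $x$ at a regular cycle $x\to z\to y\to x$. Then $z$ answers $y\to x$. All three majorities have at most $n-2$ members, so $z$ is $i$'s worst alternative if $\varepsilon=1$ and her best if $\varepsilon=0$.

Write $xyz$ for the ranking with $x$ first and $z$ last. Consider a profile in which $s$ voters have $xyz$, one has $yzx$, one has $zxy$, and $s-1$ have $zyx$. It is a regular cycle, with three majorities of size $s+1$.

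This profile is generic. Any symmetry must fix the unique most frequent ranking, $xyz$, and restrictions to pairs are asymmetric because $n$ is odd. Each alternative is some voter's best and some voter's worst. Exchanging $i$'s ranking with that of a suitable voter therefore changes the outcome. ∎

Without counter-proposals, a neutral rule that survives every single rival survives any number of them (Hermida-Rivera and Kerman, 2025). With counter-proposals, the number of rivals matters.

**Theorem 2.** *Let $n\geq5$ be odd and $r\geq1$. Each amendment rule $\alpha_i$ is neutral, Condorcet consistent, Paretian, monotonic and $(r,r)$-self-selective. No neutral, Condorcet consistent and $(1,1)$-self-selective rule is $(r,r-1)$-self-selective.*

*Proof.* For the first two statements below, fix $P$. Let $K$ be the set of alternatives kept by the scan, and let $x=\alpha_i(P)$. For each $y\notin K$, choose $\gamma(y)\in K$ that is scanned before $y$ and beats it.

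**Statement 1.** *The rule $\alpha_i$ is neutral, Condorcet consistent, Paretian and monotonic.*

Neutrality is immediate. The alternative $x$ beats all other members of $K$. So if $y\to x$, then $y\notin K$ and $x\to\gamma(y)\to y$, and voter $i$ ranks $\gamma(y)$ below both $x$ and $y$. Thus
$$\alpha_i(P)\in D_{g_i}(P).\tag{3}$$
In particular $x$ is uncovered, which gives Axioms 2 and 3.

Let $B$ be the set of alternatives that beat every member of $K\setminus\{x\}$. Any $y\in B\setminus\{x\}$ lies outside $K$ and has $\gamma(y)=x$. So $x$ beats every other member of $B$.

Now let a voter move $x$ up. The set $B$ is unchanged, and $x$ still beats its other members. The scan is unchanged up to the last member of $K\setminus\{x\}$, if there is one, and afterwards only members of $B$ can be kept. Hence $x$ is kept when it is reached, and nothing is kept after it.

**Statement 2.** *The rule $\alpha_i$ is $(r,r)$-self-selective.*

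For each rival whose outcome $y$ lies outside $K$, add a counter-proposal with outcome $\gamma(y)$. Among rules with the same outcome, let all voters use a common order, with $\alpha_i$ first among those with outcome $x$. This defines a compatible profile.

By induction along the scan of the ballot, a rule is kept exactly when its outcome lies in $K$. A rule with outcome in $K$ beats the earlier kept rules with other outcomes, by the definition of $K$. It beats the earlier rules with the same outcome unanimously. A rule with outcome $y\notin K$ loses to an earlier kept rule with outcome $\gamma(y)$. The last rule kept is therefore $\alpha_i$.

**Statement 3.** *A neutral, Condorcet consistent and $(1,1)$-self-selective rule $\sigma$ needs at least $r$ counter-proposals against some $r$ rivals.*

Take a profile on $\mathbb Z_3$ with $0\to1\to2\to0$. Define $P$ on $\mathbb Z_3^r$ by letting each voter order the strings lexicographically, using her own ranking in each coordinate. Then $u\to v$ exactly when $v_h=u_h+1$ at the first coordinate $h$ where the strings differ.

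Let $x=\sigma(P)$. For $j=1,\dots,r$, obtain $y^j$ from $x$ by subtracting $1$ in coordinate $j$, and take a rival $\rho_j$ with outcome $y^j$. Each $y^j$ beats $x$.

Suppose that $\sigma$ chooses itself at a compatible profile $\boldsymbol P$ on a ballot containing these rivals. Applying Lemma 1 to $\boldsymbol P$, we find for each $j$ a rule $\zeta_j$ on the ballot with $\sigma\to\zeta_j\to\rho_j$. This rule is not a rival, since all the rivals beat $\sigma$. As in the proof of Lemma 1, its outcome $z$ differs from $x$ and $y^j$, so $x\to z\to y^j$.

Let $h$ be the first coordinate where $z$ differs from $x$. If $h<j$, then $y^j$ beats $z$ at coordinate $h$, just as $x$ does. If $h>j$, then $y^j$ beats $z$ at coordinate $j$. Hence $h=j$, and $\zeta_1,\dots,\zeta_r$ are distinct counter-proposals. ∎

With at least seven voters, monotonicity removes both the second case of Corollary 1 and the freedom at non-regular cycles.

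**Corollary 2.** *Let $n\geq7$ be odd. A neutral and monotonic rule $\sigma$ is Condorcet consistent and $(1,1)$-self-selective if and only if there is a voter $i$ such that $\sigma(P)\in D_{g_i}(P)$ for all $P$. Such a rule agrees with $\alpha_i$ whenever there are at most three alternatives.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, take $g$, $i$ and $\varepsilon$ from that theorem.

Suppose that $\varepsilon=0$. Let one voter have $xyz$, one have $yzx$, and $s$ have $zxy$. Let the remaining $s-1$ voters, including $i$, have $yxz$. This is a regular cycle $x\to y\to z\to x$ with majorities of size $s+1$. The winner is $x$, which beats $i$'s best. Now let $i$ move $x$ to the top. The cycle remains regular because $s+2\leq n-2$, and the winner becomes $z$. This violates monotonicity, so $\varepsilon=1$.

Fix $j\neq i$. Let $j$ have $yzx$, and let $s$ voters including $i$ have $zxy$. Let $s-1$ voters have $xyz$, and let the last voter have $yxz$. This is a regular cycle $x\to y\to z\to x$. The winner is $x$, which beats $i$'s worst. When the last voter moves $x$ to the top, $x$ still wins and the majority for $x$ over $y$ becomes $N\setminus\{j\}$. Since $y$ must answer $z\to x$, we get $g(N\setminus\{j\})=0$.

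Thus $g$ and $g_i$ agree except possibly at $N$, and $D_g=D_{g_i}$. On at most three alternatives this set is a singleton, so the last assertion follows from (3). ∎

We now show that a second counter-proposal makes the chair unnecessary.

**Theorem 3.** *Let $n\geq5$ be odd. There is a neutral, Condorcet consistent, Paretian and generically anonymous rule that is $(1,2)$-self-selective. Its counter-proposals can always be chosen so that none has the same outcome as another rule on the ballot.*

*Proof.* We first build a tie-breaking order and then the rule.

**Statement 1.** *There is a map $L$ from profiles to rankings such that $L(\mu P)=\mu L(P)$ for all $P$, and $L(\pi P)=L(P)$ for all asymmetric $P$.*

For each voter $i$, relabel the alternatives by their positions in $P_i$, and record the multiset of the $n$ relabelled rankings. Fix a total order on such multisets. Let $L(P)$ be the ranking of the lowest-numbered voter whose multiset is least. The first property is immediate.

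If two voters have the same multiset, the relabelling that carries one of their rankings to the other is a symmetry of $P$. At an asymmetric profile they therefore have the same ranking. This gives the second property.

Call an edge $y\to x$ *rebutted* at $P$ if one of the following holds:

- (a) there is $z$ such that $x\to z\to y$ and $x$ is first in $L(P|_{\{x,y,z\}})$;
- (b) there are $z$ and $y'\neq y$ such that $x\to z$, $z\to y$, $z\to y'$ and $y'\to x$.

**Statement 2.** *Every cycle has a rebutted edge.*

For a cycle of length three, use (a). Suppose that a cycle of length $m\geq4$ has no edge satisfying (b). Consider only the alternatives on this cycle, and let the *score* of each be the number of them that it beats.

Take $z$ with maximal score. Let $O$ be the set of alternatives that $z$ beats, and $I$ the set of those that beat $z$. With $z$ removed, the cycle is a path that starts in $O$ and ends in $I$.

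Let $y\to x$ be any edge of this path from $O$ to $I$. Since (b) fails, $x$ beats every member of $O\setminus\{y\}$. It also beats $z$. So $x$ has maximal score and beats no member of $I$.

At most one member of $I$ beats no member of $I$. The path therefore passes from $O$ to $I$ exactly once, at $x$, and stays in $I$ afterwards. As $x$ beats no member of $I$, the path ends at $x$, and $I=\{x\}$.

Thus the maximal score is $m-2$, and the predecessor on the cycle of any alternative with maximal score also has maximal score. So all scores equal $m-2$. Counting edges gives $m(m-2)=m(m-1)/2$, or $m=3$, a contradiction.

**Statement 3.** *A rule with the stated properties exists.*

Let $F(P)$ be the set of alternatives all of whose incoming edges are rebutted. It is non-empty by Statement 2, and its members are uncovered.

Suppose that $P$ has exactly four alternatives, which can be named so that $x\to z$, that $z$ beats $y$ and $y'$, and that both $y$ and $y'$ beat $x$. In this case set $\sigma(P)=x$. This is unambiguous, since $x$ is the only alternative with one victory that beats an alternative with two. Moreover, $x\in F(P)$ by (b). At every other profile, let $\sigma(P)$ be the member of $F(P)$ that is highest in $L(P)$.

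The rule is neutral, Condorcet consistent and Paretian. At a generic profile, permuting the voters changes no edge, and does not change $L$ on the profile or on any restriction. So $\sigma$ is generically anonymous.

Let $x=\sigma(P)$, and let a rival have outcome $y$. If $y=x$ or $x\to y$, no counter-proposal is needed, as in Lemma 1. Otherwise $y\to x$ is rebutted. In case (a), add a rule with outcome $z$. Then $\sigma$ chooses itself, because $F(P|_{\{x,y,z\}})=\{x\}$. In case (b), add rules with outcomes $z$ and $y'$. Then $\sigma$ chooses itself by its definition on four alternatives. ∎

Axiom 6 also permits counter-proposals with equal outcomes, and then a familiar rule works. Take any neutral rule that selects an alternative with the most victories (a Copeland winner), choosing the head-to-head winner when exactly two tie. Its outcome $x$ is uncovered, so any $y$ with $y\to x$ admits $z$ with $x\to z\to y$. Add two counter-proposals with outcome $z$, ranked in the same order by all voters. Two such rules exist, since a rule can be altered on alternative sets of other sizes. The incumbent and the higher counter-proposal tie with two victories each, and the incumbent wins the tie.

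**Corollary 3.** *Let $n\geq5$ be odd. The least $k$ for which some neutral and Condorcet consistent rule is $(1,k)$-self-selective is $1$. If the rule must also be generically anonymous, the least such $k$ is $2$.*

*Proof.* A $(1,0)$-self-selective rule is $(1,1)$-self-selective, so the first assertion is Theorem 2 with $r=1$. The second follows from Corollary 1 and Theorem 3. ∎

The characterization in Theorem 1 does not cover even electorates or rules that fail Condorcet consistency. The guarantee for the amendment rule does extend to every $n\geq2$. If voter $i$ breaks pairwise ties, Statement 2 in the proof of Theorem 2 holds with the same proof.
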